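# Minimax kernel choice for large-scale two-sample tests

Claude

*Autonomous unpublished manuscript*

## Abstract

The asymptotic power of the linear time kernel two-sample test is governed by the ratio of the squared maximum mean discrepancy (MMD) to its standard deviation. Gretton et al. showed that the largest ratio over non-negative combinations of $d$ base kernels can be estimated from $m$ training points at rate $m^{-1/3}$, and that the selected kernel is consistent. We determine the minimax rates of both problems, jointly in $m$ and $d$ and with no logarithmic gap, assuming a variance lower bound only for the base kernels. The optimal ratio is estimated at rate $d^{1/4}/\sqrt m$. The selected kernel loses $\min\{d^{3/2}/m,\ d^{1/4}/\sqrt m\}$ in squared ratio. Uniformly consistent kernel choice is therefore possible exactly when $d=o(m^2)$, whereas earlier guarantees need $d=o(m)$. Our procedures are convex programs computed from blocks of observations. Blocks of length of order $\sqrt d$ are necessary and sufficient to estimate the ratio optimally, and the disjoint pairs of the original method cannot improve on $\sqrt{d/m}$.

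## 1 Introduction

A two-sample test decides, from independent observations of distributions $p$ and $q$, whether to reject the hypothesis $p=q$. When data are plentiful, a convenient statistic is the linear time estimate of the squared MMD [7]. For a kernel $k$, this is an average of independent terms with mean $\eta_k$ and standard deviation $\sigma_k$. Under the normal approximation, a level $\alpha$ test on $n$ points has Type II error $\Phi(\Phi^{-1}(1-\alpha)-\rho(k)\sqrt{n/2})$, where $\rho(k)=\eta_k/\sigma_k$. The sample size needed for a given power is thus inversely proportional to $\rho^2(k)$.

Gretton et al. [8] proposed to maximize a regularized estimate of $\rho$ over the convex hull $\mathcal K$ of $d$ base kernels, using $m$ training points. Their Theorem 1 assumes bounded kernels, with $\sigma_k$ bounded below on $\mathcal K$. It states that the empirical maximum is within $O_P(m^{-1/3})$ of $\rho_*=\sup_{\mathcal K}\rho$, and that the maximizer is consistent.

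Sutherland et al. [19] adapted the approach to the quadratic time statistic. For that criterion, Liu et al. [13] proved a uniform bound of order $m^{-1/3}\sqrt{d\log m}$ over $d$-parameter families. Recently, Leman et al. [12] obtained $\sqrt{d\log m/m}$ for a related criterion based on a cross statistic. Each of these bounds, including the one in the proof of [8], is informative only for $d=o(m)$. Other work combines kernels without a training set [4, 11, 16], and studies the resulting tests rather than the estimation of $\rho_*$.

For fixed $d$, the rate $m^{-1/2}$ follows from a routine perturbation argument. The harder question is how the error depends on the number of kernels. Here a lower bound on $\sigma_k$ over all of $\mathcal K$ conceals a dependence on $d$. In feature selection, for instance, with one kernel for each of $d$ independent coordinates, the average kernel has $\sigma_k$ of order $d^{-1/2}$. We therefore require only that each base kernel have standard deviation at least $s$, and that $\rho_*$ be bounded. Over this class we prove

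$$\inf_{\hat\rho}\sup\mathbf E|\hat\rho-\rho_*|\asymp\min\Big\{1,\frac{d^{1/4}}{\sqrt{sm}}\Big\},\qquad \inf_{\hat k}\sup\mathbf E\big[\rho_*^2-\rho^2(\hat k)\big]\asymp\min\Big\{1,\frac{d^{1/4}}{\sqrt{sm}},\frac{d^{3/2}}{sm}\Big\}.\tag{1}$$

No sparsity or eigenvalue condition is needed. The gain comes from the fact that the summand of the MMD estimate is itself a positive definite kernel. This structure becomes useful once each observation is compared with several others.

Several ingredients come from earlier work. Block estimates of the MMD are due to Zaremba et al. [22]. The least squares form of a ratio criterion is known in portfolio theory [3] and in kernel alignment [6], and the regularizing effect of non-negativity is studied in [18]. Cortes et al. [5] found a factor $d^{1/4}$ in the Rademacher complexity of $\ell_2$-constrained kernel classifiers, and we use their fourth moment argument in Lemma 2. The change of regime in (1) resembles that of convex aggregation [20]. A rate $d^{3/2}/m$ appears in [21] as a lower bound for constrained least squares; in our problem it holds for every selection rule.

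Section 2 sets out the assumptions and the block estimate. Section 3 proves the upper bounds in (1), and Section 4 discusses computation. Section 5 proves the matching lower bounds.

## 2 The power criterion, and a block estimate

We first write the criterion as a least squares problem, and then describe its empirical counterpart.

### 2.1 The criterion for a family of kernels

Let $k_1,\dots,k_d$, $d\ge2$, be measurable positive definite kernels with separable reproducing kernel Hilbert spaces, and $|k_u|\le K$. The criterion is scale invariant, so we take $K=1/4$; for general $K$, replace $s$ by $s/(4K)$ below. For $z=(x,y)$ and $z'=(x',y')$, put

$$h_u(z,z')=k_u(x,x')+k_u(y,y')-k_u(x,y')-k_u(x',y).$$

This is the inner product of $k_u(x,\cdot)-k_u(y,\cdot)$ with $k_u(x',\cdot)-k_u(y',\cdot)$. Hence $h_u$ is positive definite, and $|h_u|\le1$.

Let $P=p\otimes q$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P\otimes P)$. For $\beta\in\mathbb R^d$ write $h_\beta=\sum_u\beta_uh_u$. A non-zero $\beta\succeq0$ represents the kernel $\sum_u\beta_uk_u/\|\beta\|_1\in\mathcal K$, and we set

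$$\eta_\beta=\langle1,h_\beta\rangle,\qquad\sigma_\beta^2=\|h_\beta\|^2-\eta_\beta^2,\qquad\rho(\beta)=\eta_\beta/\sigma_\beta.$$

Writing $\sigma_u$ for the standard deviation of $h_u$, we assume throughout that

$$\sigma_u\ge s>0\quad(u=1,\dots,d),\qquad\rho_*\le\bar\rho.\tag{2}$$

The hypothesis of [8], that $\sigma_k\ge s$ on $\mathcal K$, implies (2) with $\bar\rho=1/s$. Constants $C,c>0$ depend at most on $\bar\rho$. Define

$$L=\sqrt d/s>1,\qquad\mathcal B=\{\beta\succeq0:\|\beta\|_2\le1/s\},$$

so that $\|\beta\|_1\le L$ on $\mathcal B$.

For a bounded positive definite kernel $f$ and a finite measure $\nu$, let $T_f\succeq0$ be the integral operator of $f$ on $L^2(\nu)$. When $\nu=P$, we have $\|T_f\|_{\rm op}\le\|f\|$. The Cauchy–Schwarz inequality in the feature space of $f$ gives

$$\Big(\int f(z,z')g(z')\,d\nu(z')\Big)^2\le f(z,z)\,\langle g,T_fg\rangle_{L^2(\nu)}.\tag{3}$$

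**Lemma 1.** *(i) If $\beta\succeq0$, then $\|h_\beta\|\ge s\|\beta\|_2$.*

*(ii) Let $w\succeq0$, and let $\Delta\in\mathbb R^d$ vanish wherever $w$ does. Then for every $z$, with $0/0=0$,*

$$\int h_\Delta(z,z')^2\,d\nu(z')\le\|T_{h_w}\|_{\rm op}\sum_u\frac{\Delta_u^2}{w_u}.$$

*Proof.* For (i), take $\nu=P$. Then $\langle h_u,h_v\rangle=\operatorname{tr}(T_{h_u}T_{h_v})\ge0$, and $\|h_u\|\ge s$.

For (ii), let $g$ be a unit vector in $L^2(\nu)$. By (3) and Cauchy–Schwarz,

$$\Big|\int h_\Delta(z,\cdot)g\,d\nu\Big|\le\sum_u|\Delta_u|\langle g,T_{h_u}g\rangle_{L^2(\nu)}^{1/2}\le\Big(\sum_u\frac{\Delta_u^2}{w_u}\Big)^{1/2}\langle g,T_{h_w}g\rangle_{L^2(\nu)}^{1/2}.$$

Take the supremum over $g$. $\square$

Let $r(\beta)=\eta_\beta/\|h_\beta\|\in[0,1]$, so that $\rho=r/\sqrt{1-r^2}$. Let $\beta^*\succeq0$ attain the maximum $r_*$ of $r$, scaled so that $h_*=h_{\beta^*}$ has norm one. By Lemma 1(i), $\beta^*\in\mathcal B$.

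The risk $R(\beta)=\|1-h_\beta\|^2$ satisfies $\min_{t\ge0}R(t\beta)=1-r(\beta)^2$. It is therefore minimized over $\beta\succeq0$ at $\beta^\circ=r_*\beta^*\in\mathcal B$. Write $h_\circ=r_*h_*$. The optimality condition is

$$\eta_\beta\le r_*\langle h_\beta,h_*\rangle\quad\text{for all }\beta\succeq0,\quad\text{with equality at }\beta^\circ.\tag{4}$$

With $\Delta=\beta-\beta^\circ$, the excess risk is

$$\mathcal E(\beta):=R(\beta)-R(\beta^\circ)=\|h_\Delta\|^2-2\langle1-h_\circ,h_\Delta\rangle,\qquad\text{where }\langle1-h_\circ,h_\Delta\rangle\le0.\tag{5}$$

Since $\mathcal E(\beta)\ge r_*^2-r(\beta)^2$,

$$\rho_*^2-\rho^2(\beta)=(1+\rho_*^2)(1+\rho^2(\beta))(r_*^2-r(\beta)^2)\le C\min\{1,\mathcal E(\beta)\}.\tag{6}$$

We let $\beta=0$ represent $k_1$. Then (6) remains true, because $\mathcal E(0)=r_*^2$.

### 2.2 Empirical estimate from blocks

Let $z_1,\dots,z_m$ be i.i.d. from $P$. Divide the indices into $N=m/b$ blocks $I_1,\dots,I_N$ of length $b$, where $2\le b\le m$. If $b$ does not divide $m$, we discard the remainder, which affects only constants. For symmetric $g$, define

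$$U_t[g]=\frac1{b(b-1)}\sum_{i\ne j\in I_t}g(z_i,z_j),\qquad U[g]=\frac1N\sum_{t=1}^NU_t[g].$$

The case $b=2$ is the pairing used in [8].

Write $\bar g(z)=\mathbf E_{z'}g(z,z')$. The Hoeffding decomposition [17, Ch. 5] gives

$$U[g]-\mathbf Eg=\frac2m\sum_{i=1}^m(\bar g(z_i)-\mathbf Eg)+W[g],\qquad\mathbf EW[g]^2\le\frac{4\|g\|^2}{mb}.\tag{7}$$

Here $W[g]$ is an average of $m(b-1)/2$ uncorrelated terms, and is uncorrelated with the first sum. Thus

$$\operatorname{var}U[g]\le\frac{4\,\mathbf E\bar g^2}m+\frac{4\|g\|^2}{mb}.\tag{8}$$

## 3 Choice of kernel

We treat the optimal value first, and then the kernel which attains it.

### 3.1 The optimal value of the criterion

Our estimate is

$$\hat r=\max\{U[h_\beta]:\beta\in\mathcal B,\ U[h_\beta^2]\le1\}\in[0,1],\qquad\hat\rho=\min\Big\{\bar\rho,\frac{\hat r}{\sqrt{1-\hat r^2}}\Big\}.\tag{9}$$

**Theorem 1.** *Assume (2). For every block length $2\le b\le m$,*

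$$\mathbf E|\hat\rho-\rho_*|\le C\min\{1,\epsilon_b\},\qquad\epsilon_b:=\sqrt{\frac Lm}+\frac L{\sqrt{mb}}.$$

*In particular, $b=\min\{m,\lceil L\rceil\}$ attains the first rate in (1).*

The proof does not use uniform convergence of $U[h_\beta^2]$. Thanks to (4), it is enough to control two linear functions of $\beta$.

**Lemma 2.** *Suppose $L\le m$. Let $f$ be a positive definite kernel with $\|f\|\le1$ and $\sup_zf(z,z)\le L$. There is a random variable $Z\ge0$ with $\mathbf EZ^2\le C\epsilon_b^2$ such that*

$$|U[h_\beta f]-\langle h_\beta,f\rangle|\le Z\big(1+\langle h_\beta,f\rangle^{1/2}\big)\quad\text{for all }\beta\in\mathcal B.$$

*Proof.* Put $g_u=h_uf$ and $c_u=\mathbf Eg_u\ge0$. The kernel $g_u$ is positive definite, so (3) applied to the constant function gives $\bar g_u(z)^2\le Lc_u$. Next apply (3) to the kernel $h_u$ and the function $f(z,\cdot)$, and integrate over $z$. Since $0\preceq T_f\preceq I$,

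$$\mathbf E\bar g_u^2\le\operatorname{tr}(T_{h_u}T_f^2)\le\operatorname{tr}(T_{h_u}T_f)=c_u.$$

Let $\gamma_u=c_u^{-1/2}m^{-1}\sum_i(\bar g_u(z_i)-c_u)$. If $c_u=0$, then $\bar g_u=0$ and we set $\gamma_u=0$. Each $\gamma_u$ is an average of independent centred variables with variance at most $1$ and magnitude at most $2\sqrt L$. Hence

$$\mathbf E\gamma_u^4\le3m^{-2}+4Lm^{-3}\le7m^{-2}.$$

For $\beta\in\mathcal B$, two applications of Cauchy–Schwarz give

$$\sum_u\beta_u\sqrt{c_u}\,|\gamma_u|\le\langle h_\beta,f\rangle^{1/2}\Big(\sum_u\beta_u\gamma_u^2\Big)^{1/2}\le\langle h_\beta,f\rangle^{1/2}s^{-1/2}\|\gamma\|_4.$$

By (7), we may therefore take $Z=2s^{-1/2}\|\gamma\|_4+s^{-1}(\sum_uW[g_u]^2)^{1/2}$. Its second moment is bounded as claimed, because $\|g_u\|\le1$ and so

$$s^{-1}\mathbf E\|\gamma\|_4^2\le\frac{\sqrt{7d}}{sm}=\frac{\sqrt7L}m,\qquad s^{-2}\sum_u\mathbf EW[g_u]^2\le\frac{4L^2}{mb}.\qquad\square$$

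*Proof of Theorem 1.* We may assume $L\le m$. Apply Lemma 2 to $f=1$ and to $f=h_*$, and let $Z$ be the larger of the two variables. We show that $|\hat r-r_*|\le7Z$. This suffices, since the map from $\hat r$ to $\hat\rho$ is $(1+\bar\rho^2)^{3/2}$-Lipschitz and sends $r_*$ to $\rho_*$. The claim is trivial if $Z>1/4$, so suppose $Z\le1/4$.

We have $U[h_*]\ge r_*-2Z$ and $U[h_*^2]\le1+2Z\le(1+Z)^2$. Thus $\beta^*/(1+Z)$ is feasible in (9), and $\hat r\ge r_*-3Z$.

Conversely, let $\beta$ be feasible, and put $x=\langle h_\beta,h_*\rangle$. By Cauchy–Schwarz, $U[h_\beta h_*]\le1+Z$. Consequently

$$x\le1+Z+Z(1+\sqrt x)\le1+Z(5+x)/2,$$

which gives $x\le1+4Z$. By (4), $\eta_\beta\le r_*+4Z\le2$. Finally, $U[h_\beta]\le\eta_\beta+(1+\sqrt2)Z\le r_*+7Z$. $\square$

### 3.2 The selected kernel

The argument above does not bound the population norm of the maximizer in (9), so selection needs a separate analysis. When $d$ is large, we replace the ridge penalty of [8] by the relative entropy

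$$\Omega(\beta)=\sum_{u=1}^d\Big(\beta_u\log\frac{d\beta_u}L-\beta_u+\frac Ld\Big).$$

We have $\Omega(0)=L$. On $\mathcal B$, the inequality $\log x\le x$ gives $0\le\Omega(\beta)\le d\|\beta\|_2^2/L+L\le2L$. Let $\hat k$ be the kernel represented by

$$\hat\beta\in\arg\min_{\beta\in\mathcal B}\ \hat R(\beta)+\lambda\Omega(\beta),\qquad\hat R(\beta)=U[(1-h_\beta)^2].\tag{10}$$

**Theorem 2.** *Assume (2). Both $\mathbf E[\rho_*^2-\rho^2(\hat k)]$ and $\mathbf E\min\{1,\|h_{\hat\beta}-h_\circ\|^2\}$ are at most*

*(a) $Cd(b+L)^2/(mb)$, if $\lambda=0$ and $2\le b\le m$;*

*(b) $C\sqrt{L/m}$, if $\lambda=(Lm)^{-1/2}$ and $b=m$.*

*The second rate in (1) is attained by using (a) with $b=\lceil L\rceil$ when $m\ge d^2L$, and (b) otherwise.*

By (5) and (6), it is enough in each case to bound $\mathbf E\min\{1,\mathcal E(\hat\beta)\}$.

*Proof of (a).* As in [15], we bound the linear part of the empirical excess risk in absolute value, and its quadratic part from below. Put

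$$\tau=16(1+L/b)^2,\qquad\kappa=\tau/N=16(b+L)^2/(mb).$$

Let $(\psi_l)$ be an orthonormal basis of the span of $h_1,\dots,h_d$ in $L^2(P\otimes P)$. Almost surely, the expansion of every $h_\Delta$ in this basis holds at all pairs $(z_i,z_j)$ with $i\ne j$.

**Linear term.** Lemma 1(ii) with $w=\Delta=\beta^\circ$ gives $\mathbf E_{z'}h_\circ(z,z')^2\le L$. Thus $\mathbf E_{z'}(1-h_\circ)^2\le4L$, and also $|1-h_\circ|\le2L$. For $g_l=(1-h_\circ)\psi_l$, it follows that $\mathbf E\bar g_l^2\le4L$ and $\|g_l\|^2\le4L^2$. By (8),

$$\Xi^2:=\sum_l(U[g_l]-\mathbf Eg_l)^2\quad\text{satisfies}\quad\mathbf E\Xi^2\le d\kappa.$$

**Quadratic term.** Fix $0<\delta\le1$, and let $S_\delta=\{\Delta\in\mathcal B-\beta^\circ:\|h_\Delta\|\le\delta\}$. For $\Delta=\beta-\beta^\circ\in S_\delta$, take $w=\beta+\beta^\circ$. Then $|\Delta_u|\le w_u$, $\|w\|_1\le2L$ and $\|h_w\|\le3$. So $|h_\Delta|\le2L$, and Lemma 1(ii) gives $\mathbf E_{z'}h_\Delta(z,z')^2\le6L$.

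Applying (8) to a single block, we find that $X_t(\Delta)=U_t[h_\Delta^2]$ satisfies

$$\mathbf EX_t(\Delta)^2\le\big(1+24L/b+16L^2/b^2\big)\|h_\Delta\|^2\le\tau\|h_\Delta\|^2.$$

Let $Y_t=\min\{X_t,\tau\}$. Since $(x-\tau)_+\le x^2/(4\tau)$, we have $\mathbf EY_t(\Delta)\ge\frac34\|h_\Delta\|^2$. Hence, on $S_\delta$,

$$U[h_\Delta^2]\ge\tfrac34\|h_\Delta\|^2-V_\delta,\qquad V_\delta:=\sup_{\Delta\in S_\delta}\frac1N\sum_t\big(\mathbf EY_t(\Delta)-Y_t(\Delta)\big).$$

The vector contraction inequality [14] states that, for an $\ell$-Lipschitz function $\phi$ on Euclidean space and independent random signs,

$$\mathbf E\sup_\Delta\sum_t\varepsilon_t\phi(v_t(\Delta))\le\sqrt2\,\ell\,\mathbf E\sup_\Delta\sum_{t,j}\varepsilon_{tj}v_{tj}(\Delta).$$

Let $v_t(\Delta)$ list the values $h_\Delta(z_i,z_j)/\sqrt{b(b-1)}$ for $i\ne j\in I_t$. Take $\phi(v)=\min\{\|v\|_2^2,\tau\}$, so that $\ell=2\sqrt\tau$. Expanding $h_\Delta$ in the basis $(\psi_l)$ shows that the expected supremum on the right is at most $\delta\sqrt{dN}$. By symmetrization, $\mathbf EV_\delta\le6\delta\sqrt{d\kappa}$.

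For variables in $[0,\tau]$ with variance at most $v$, Bousquet's inequality [1] gives

$$V_\delta\le2\mathbf EV_\delta+\sqrt{2vy/N}+2\tau y/N$$

with probability at least $1-e^{-y}$. Here $v=\tau\delta^2$. Therefore

$$\Pr(V_\delta\ge\delta^2/4)\le e^{-c\delta^2/\kappa}\quad\text{whenever }\delta^2\ge Cd\kappa.$$

**Localization.** Suppose $\mathcal E(\hat\beta)>\delta^2$. By convexity, some $\beta$ between $\beta^\circ$ and $\hat\beta$ has $\mathcal E(\beta)=\delta^2$ and $\hat R(\beta)\le\hat R(\beta^\circ)$. By (5), $\Delta=\beta-\beta^\circ$ lies in $S_\delta$, and

$$0\ge U[h_\Delta^2]-2U[(1-h_\circ)h_\Delta]\ge\tfrac34\delta^2-V_\delta-2\delta\,\Xi.$$

So $V_\delta\ge\delta^2/4$ or $\Xi\ge\delta/4$. Integrating over $\delta^2\in(0,1]$ yields

$$\mathbf E\min\{1,\mathcal E(\hat\beta)\}\le Cd\kappa+\kappa/c+16\,\mathbf E\Xi^2\le C'd\kappa.\qquad\square$$

*Proof of (b).* We use a stability argument in the spirit of [2]. A pointwise bound on the change in the loss would be too large. Instead we remove the two arguments of the loss one at a time, and use Lemma 1(ii) to average over the other argument.

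Put $\epsilon=\sqrt{L/m}$. We may assume $\epsilon\le1$ and $m\ge4$. For $n\in\{m-2,m-1,m\}$, let

$$F_n(\beta)=\sum_{i\ne j\le n}(1-h_\beta(z_i,z_j))^2,\qquad\beta^n=\arg\min_{\mathcal B}\,(F_n+\Lambda\Omega),\qquad\Lambda=\frac{m-1}\epsilon.$$

Then $\beta^m=\hat\beta$. Each $\beta^n$ is unique, and is a symmetric function of $z_1,\dots,z_n$. Its coordinates are positive, since $x\log x$ has slope $-\infty$ at zero. Comparison with $\beta=0$ gives

$$F_n(\beta^n)\le m^2+\Lambda L\le2m^2.\tag{11}$$

The Gram matrix of $h_{\beta^n}$ on $z_1,\dots,z_n$ is the sum of its diagonal, the matrix $\mathbf 1\mathbf 1^\top-I$, and a matrix of Frobenius norm $F_n(\beta^n)^{1/2}$. Its operator norm is thus at most $L+m+\sqrt2m\le4m$.

**Removing one observation.** For $n\in\{m-1,m\}$, set

$$\Delta^n=\beta^{n-1}-\beta^n,\qquad w=\frac{\beta^{n-1}+\beta^n}2,\qquad D_n=\sum_u\frac{(\Delta^n_u)^2}{w_u},$$

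and let $\varphi_n=\sum_{j<n}(1-h_{\beta^n}(z_n,z_j))^2$. For all three values of $n$, write $e_n=R(\beta^n)^{1/2}$.

Apply Lemma 1(ii), first with $\nu=\sum_{j<n}\delta_{z_j}$ and then with $\nu=P$:

$$\sum_{j<n}h_{\Delta^n}(z_n,z_j)^2\le4mD_n,\tag{12}$$

$$\sup_z\mathbf E_{z'}h_{\Delta^n}(z,z')^2\le(1+e_n+e_{n-1})D_n.\tag{13}$$

The logarithmic mean is at most the arithmetic mean, so $D_n\le(\nabla\Omega(\beta^{n-1})-\nabla\Omega(\beta^n))^\top\Delta^n$. Add the first order conditions for $\beta^n$ and $\beta^{n-1}$, and use the convexity of $F_{n-1}$. This gives

$$\Lambda D_n\le\nabla(F_n-F_{n-1})(\beta^n)^\top\Delta^n=-4\sum_{j<n}(1-h_{\beta^n}(z_n,z_j))\,h_{\Delta^n}(z_n,z_j).$$

By (12), the right side is at most $8\sqrt{m\varphi_nD_n}$. Hence $D_n\le256\,\epsilon^2\varphi_n/m$.

Let $G\ge0$ be a bounded symmetric function of $z_1,\dots,z_n$. Exchangeability gives $\mathbf E[G\varphi_n]=\mathbf E[GF_n(\beta^n)]/n$, and so, by (11),

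$$\mathbf E[GD_n]\le C\epsilon^2\,\mathbf EG.\tag{14}$$

**From empirical to population risk.** Let $a=1+\max_n\mathbf Ee_n$, which is finite. By (13), Cauchy–Schwarz, and (14) with $G=1$,

$$|\mathbf Ee_n-\mathbf Ee_{n-1}|\le\mathbf E\|h_{\Delta^n}\|\le C\epsilon\sqrt a.\tag{15}$$

Let $\mathbf E'$ denote expectation over $z_{m-1}$ and $z_m$ alone. Then $e_{m-2}^2=\mathbf E'(1-h_{\beta^{m-2}}(z_{m-1},z_m))^2$. Since $\Delta^{m-1}$ does not depend on $z_m$, Minkowski's inequality and (13) give

$$e_{m-2}\le\big(\mathbf E'(1-h_{\beta^{m-1}}(z_{m-1},z_m))^2\big)^{1/2}+\big(\mathbf E'[(1+e_{m-1})D_{m-1}]\big)^{1/2}+\big(e_{m-2}\,\mathbf E'D_{m-1}\big)^{1/2}.$$

Take expectations, using Jensen's inequality for the first two terms and Cauchy–Schwarz for the third. By (14) with $G=1+e_{m-1}$ and with $G=1$,

$$\mathbf Ee_{m-2}\le A+C\epsilon\sqrt a,\qquad A^2:=\mathbf E(1-h_{\beta^{m-1}}(z_{m-1},z_m))^2.\tag{16}$$

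By the symmetry of $\beta^{m-1}$, we also have $A^2=(m-1)^{-1}\mathbf E\sum_{j<m}(1-h_{\beta^{m-1}}(z_m,z_j))^2$. Minkowski's inequality, (12) and (14) now yield

$$A\le\Big(\frac{\mathbf E\varphi_m}{m-1}\Big)^{1/2}+\Big(\frac{4m\,\mathbf ED_m}{m-1}\Big)^{1/2}\le\big(\mathbf E\hat R(\hat\beta)\big)^{1/2}+C\epsilon.\tag{17}$$

Put $e_*=R(\beta^\circ)^{1/2}=(1+\rho_*^2)^{-1/2}$. Comparison with $\beta^\circ$ in (10) gives $\mathbf E\hat R(\hat\beta)\le e_*^2+2\lambda L=e_*^2+2\epsilon$. Together with (15)–(17), this shows

$$\max_n\mathbf Ee_n\le(e_*^2+2\epsilon)^{1/2}+C\epsilon\sqrt a.$$

It follows first that $a\le C$, and then that $\mathbf E(e_m-e_*)\le C\epsilon$. Finally, $e_m\ge e_*$ and $e_*\le1$, so

$$\min\{1,\mathcal E(\hat\beta)\}=\min\{1,e_m^2-e_*^2\}\le3(e_m-e_*).\qquad\square$$

For a fixed problem, both conclusions of [8, Theorem 1] take the following stronger form.

**Corollary 1.** *Fix $p$, $q$ and base kernels satisfying (2), and take $b=2$, $\lambda=0$. Then $|\hat\rho-\rho_*|=O_P(m^{-1/2})$ and $\rho_*^2-\rho^2(\hat k)=O_P(m^{-1})$. The distance in supremum norm from $\hat k$ to the set of optimal kernels is $O_P(m^{-1/2})$.*

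*Proof.* Only the last claim remains. If $\rho_*=0$, every kernel is optimal. Otherwise let $M=(\langle h_u,h_v\rangle)_{u,v}$. Every point of the polyhedron $\{\beta\succeq0:M\beta=M\beta^\circ\}$ represents an optimal kernel, and has $\|\beta\|_1\ge r_*>0$. By Hoffman's bound [10], the distance from $\hat\beta$ to this polyhedron is at most a fixed multiple of $\|M(\hat\beta-\beta^\circ)\|_2$. This is $O_P(m^{-1/2})$ by Theorem 2(a), and normalizing the weights preserves the order. $\square$

We remark that if $\sigma_k\ge s$ on all of $\mathcal K$, the dependence on $d$ can be made logarithmic. In that case $\beta^*$ lies in $\{\beta\succeq0:\|\beta\|_1\le1/s\}$, which we may use in place of $\mathcal B$. With $L=\log(ed)/s$, the bounds $\|\beta\|_1\le L$ and $\Omega\le2L$ hold on this set, so the proof of Theorem 2 applies unchanged with this $L$. The proof of Theorem 1 applies with $Z=s^{-2}\max_g|U[g]-\mathbf Eg|$, where $g$ ranges over the functions $h_u$ and $h_uh_v$. Hoeffding's bound for U-statistics [9] then gives error $O(s^{-2}\sqrt{\log(ed)/m})$. Our claims of optimality concern the class (2).

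## 4 Optimization procedure

Programs (9) and (10) depend on the data only through $\hat\eta_u=U[h_u]$ and $\hat M_{uv}=U[h_uh_v]$, where $\hat M\succeq0$. The first is a second order cone program. The second minimizes the convex function $\beta^\top\hat M\beta-2\beta^\top\hat\eta+\lambda\Omega(\beta)$ over $\mathcal B$.

The inputs are accumulated in one pass, with $O(mbd)$ kernel evaluations and $O(mbd^2)$ arithmetic operations. Only the current block and $O(d^2)$ numbers are stored. Estimation of $\rho_*$ uses $b\le\lceil L\rceil$. Selection uses $b=\lceil L\rceil$ once $m\ge d^2L$, and all pairs of training points below that size. The cost per observation is thus bounded independently of $m$. The final test is the linear time test of [8] on fresh data, so its threshold is computed as before.

The procedures take $s$ and $\bar\rho$ as inputs, but Corollary 1 needs neither. For a fixed problem $\hat M\to M$, so with probability tending to one, $U[h_\beta^2]\ge s^2\|\beta\|_2^2/4$ for all $\beta\succeq0$. When the norm constraint is dropped and $\lambda=0$, solutions of both programs satisfy $U[h_\beta^2]\le1$. On this event they therefore also solve the constrained programs for the valid bound $s/2$. Likewise, truncation at any level above $\rho_*$ is inactive with probability tending to one.

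## 5 Lower bounds

Call an estimator *$b$-local* if it uses the data only through the values $h_u(z_i,z_j)$ with $i\ne j$ in a common block of length $b$. The estimate (9) is $b$-local. That of [8] is $2$-local, whatever its regularization parameter.

**Theorem 3.** *Let $d\ge2$ and $0<s\le1/16$. There are $d$ kernels on a finite set, bounded by $1/4$, for which the following hold for all $2\le b\le m$. The suprema are over $p,q$ satisfying (2) with $\bar\rho=1$.*

*(a) Every estimator $\tilde\rho$ has $\sup\mathbf E|\tilde\rho-\rho_*|\ge c\min\{1,\sqrt{L/m}\}$.*

*(b) Every $b$-local estimator has $\sup\mathbf E|\tilde\rho-\rho_*|\ge c\min\{1,\epsilon_b\}$.*

*(c) Every rule selecting $\tilde k\in\mathcal K$ has $\sup\mathbf E[\rho_*^2-\rho^2(\tilde k)]\ge c\min\{1,\sqrt{L/m},dL/m\}$.*

*Proof.* In our construction, averaging the base kernels removes most of their noise. A constant fraction of the remaining variance comes from an event of probability about $1/L$, on which only about $m/L$ observations fall.

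Let $J=\lfloor d/2\rfloor$, $\pi_0=s/\sqrt J$ and $\gamma=1/32$. Note that $L/2\le1/\pi_0\le L$. The domain consists of a point $o$ and the triples

$$x=(\xi,a,\zeta)\in\{\pm1\}^J\times\{0,\pm1\}\times\{0,\pm1\}^J.$$

The kernels vanish if either argument is $o$, and otherwise are

$$k_{j,\pm}(x,x')=\pi_0+s\,\xi_j\xi_j'+\gamma\,aa'(1\pm\zeta_j)(1\pm\zeta_j'),\qquad j=1,\dots,J.$$

They are positive definite and bounded by $1/4$. If $d$ is odd, repeat one of them. Let $q$ be the point mass at $o$, so that $h_u(z,z')=k_u(x,x')$.

The distribution $p$ has parameters $\pi\in[\pi_0/2,\pi_0]$, $t\in[0,1/4]$ and $\omega\in\{\pm1\}^J$. The vector $\xi$ is uniform and independent of $(a,\zeta)$. The variable $a$ equals each of $\pm1$ with probability $\pi/2$. If $a=0$, then $\zeta=0$. Given either non-zero value of $a$, the $\zeta_j$ are independent signs with means $t\omega_j$.

For $\beta$ in the simplex, put $w_j=\beta_{j,+}+\beta_{j,-}$ and $v_j=\omega_j(\beta_{j,-}-\beta_{j,+})$. The constraints become $\sum_jw_j=1$ and $|v_j|\le w_j$. The three terms of the kernel are orthogonal, and $\eta_\beta=\pi_0$. Expanding the last term in the centred variables $\zeta_j-t\omega_j$ gives

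$$f(w,v):=\rho(\beta)^{-2}=J\|w\|_2^2+\gamma^2\frac{\pi^2}{\pi_0^2}\Big[B^2+2(1-t^2)\|v-tw\|_2^2+(1-t^2)^2\|w\|_2^2\Big],\tag{18}$$

where $B=1+t^2-2t\sum_jv_j$. The minimum $f_*$ is at least $1$, and taking $w$ uniform and $v=0$ shows that $f_*\le2$. Also $\sigma_u\ge s$, so (2) holds.

**Estimation.** Take $t=0$. Then $f_*=1+\gamma^2(1+1/J)\pi^2/\pi_0^2$. For $\delta\le1/2$, the values of $\rho_*$ at $\pi=\pi_0$ and at $\pi=(1-\delta)\pi_0$ therefore differ by at least $c\delta$.

Suppose the Fisher information for $\pi$ in the observations is at most $I$ on $[\pi_0/2,\pi_0]$. By Cauchy–Schwarz, the two laws are then within $\frac12\delta\pi_0\sqrt I$ in total variation. Le Cam's two point bound, with $\delta=\min\{1/2,(\pi_0^2I)^{-1/2}\}$, gives

$$\sup\mathbf E|\tilde\rho-\rho_*|\ge c\min\{1,(\pi_0^2I)^{-1/2}\}.\tag{19}$$

The full sample has information $m/(\pi(1-\pi))\le3m/\pi_0$. This proves (a). It also proves (b) when $b\pi_0>1$, since then $\epsilon_b\le3\sqrt{L/m}$.

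Now suppose $b\pi_0\le1$. Let $S\sim\mathrm{Bin}(b,\pi)$ count the points of a block with $a_i\ne0$. If $S\le1$, every product $a_ia_j$ with $i\ne j$ vanishes. Hence, given $\max\{S,1\}$, the law of the observed kernel values does not depend on $\pi$.

Let $\dot\ell=(S-b\pi)/(\pi(1-\pi))$ be the binomial score. The information in $\max\{S,1\}$ is

$$\mathbf E[\dot\ell^2;S\ge2]+\frac{\mathbf E[\dot\ell;S\ge2]^2}{\Pr(S\le1)}\le2\,\mathbf E[\dot\ell^2;S\ge2]\le\frac{4\,\mathbf E[S(S-1)]}{\pi^2(1-\pi)^2}\le5b^2.$$

Here we used $\Pr(S\ge2)\le1/2$, and $(S-b\pi)^2\le2S(S-1)$ for $S\ge2$. Summing over blocks, we may take $I=5mb$ in (19). Together with (a), this proves (b).

**Selection.** Take $\pi=\pi_0$ and $t=\frac14\min\{1,(m\pi_0)^{-1/2}\}$. For feasible $(w,v)$, let $H=\{j:v_j\le0\}$. We bound $f-f_*$ from below in two ways.

First, replace $v_j$ by $v_j'=\min\{w_j,t/2\}$ for every $j\in H$. Since $B\ge1/2$ at all feasible points, $B^2$ decreases by at least $2t\sum_Hv_j'$. The second term in the bracket of (18) increases by at most $2\sum_H(v_j')^2\le t\sum_Hv_j'$. Hence

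$$f-f_*\ge\gamma^2t\sum_{j\in H}\min\{w_j,t/2\}.$$

Second, $f$ is convex and invariant under permutations of the pairs $(w_j,v_j)$, so it has a minimizer with uniform $w$. As $f-J\|w\|_2^2$ is also convex,

$$f-f_*\ge J\sum_j(w_j-1/J)^2.$$

Put $\mu=\frac12\gamma^2t\min\{t,1/J\}$. An index $j\in H$ contributes at least $\mu$ to the first bound if $w_j\ge1/(2J)$, and at least $\mu$ to the second otherwise. Thus $f-f_*\ge\mu|H|/2$. Since $f_*\le2$ and $\mu J\le1$,

$$\rho_*^2-\rho^2(\beta)=\frac1{f_*}-\frac1f\ge\frac{\min\{1,f-f_*\}}6\ge\frac{\mu|H|}{12}.$$

We finish with Assouad's argument. Changing one coordinate of $\omega$ gives laws of the sample with Kullback–Leibler divergence

$$m\pi_0\,t\log\frac{1+t}{1-t}\le3m\pi_0t^2\le\frac3{16}.$$

By Pinsker's inequality, their total variation distance is below $1/2$. Now $j\notin H$ exactly when the sign of $\tilde\beta_{j,-}-\tilde\beta_{j,+}$ equals $\omega_j$. For uniformly random $\omega$, every rule therefore has $\Pr(j\in H)\ge1/4$. Its average loss is at least

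$$\mu J/48=\gamma^2\min\{Jt^2,t\}/96,$$

which proves (c). $\square$

Theorems 1–3 establish (1) for all $m,d\ge2$ and $s\le1/16$, at any fixed $\bar\rho\ge1$. Part (b) with $b=2$ shows that the estimator of [8] has worst case error at least $c\min\{1,s^{-1}\sqrt{d/m}\}$. No sharper analysis of that estimator could give (1).

## 6 Conclusions

We have found the minimax rates for estimating and for maximizing the power criterion of the linear time MMD test over non-negative combinations of kernels. For fixed $s$, both tasks require a training sample of order $\sqrt d$, although there are $d$ weights to learn. For estimation, we have also found the exact rate at every block length.

Two questions remain. Our selection rule uses all pairs of training points when $m<d^2L$, and we do not know whether blocks of length $L$ suffice in that range. Our proofs also rely on the form of the linear time variance, and do not cover the criteria of [12, 13, 19].

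## References

[1] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 334:495–500, 2002.

[2] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2:499–526, 2002.

[3] M. Britten-Jones. The sampling error in estimates of mean-variance efficient portfolio weights. *J. Finance*, 54:655–671, 1999.

[4] A. Chatterjee and B. Bhattacharya. Boosting the power of kernel two-sample tests. arXiv:2302.10687, 2023.

[5] C. Cortes, M. Mohri, and A. Rostamizadeh. New generalization bounds for learning kernels. arXiv:0912.3309, 2009.

[6] C. Cortes, M. Mohri, and A. Rostamizadeh. Algorithms for learning kernels based on centered alignment. *JMLR*, 13:795–828, 2012.

[7] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *JMLR*, 13:723–773, 2012.

[8] A. Gretton, B. Sriperumbudur, D. Sejdinovic, H. Strathmann, S. Balakrishnan, M. Pontil, and K. Fukumizu. Optimal kernel choice for large-scale two-sample tests. In *NIPS*, 2012.

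[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58:13–30, 1963.

[10] A. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.

[11] J. Kübler, W. Jitkrittum, B. Schölkopf, and K. Muandet. Learning kernel tests without data splitting. In *NeurIPS*, 2020.

[12] R. Leman, B. Bozkurt, S. Tanji, A. Gretton, and H. Zenati. Doubly robust deep kernel tests for structured outcomes. arXiv:2610.37227, 2026.

[13] F. Liu, W. Xu, J. Lu, G. Zhang, A. Gretton, and D. J. Sutherland. Learning deep kernels for non-parametric two-sample tests. In *ICML*, 2020.

[14] A. Maurer. A vector-contraction inequality for Rademacher complexities. In *ALT*, 2016.

[15] S. Mendelson. Learning without concentration. *J. ACM*, 62(3), 2015.

[16] A. Schrab, I. Kim, M. Albert, B. Laurent, B. Guedj, and A. Gretton. MMD aggregated two-sample test. *JMLR*, 24, 2023.

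[17] R. Serfling. *Approximation Theorems of Mathematical Statistics*. Wiley, 1980.

[18] M. Slawski and M. Hein. Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization. *Electron. J. Stat.*, 7:3004–3056, 2013.

[19] D. J. Sutherland, H.-Y. Tung, H. Strathmann, S. De, A. Ramdas, A. Smola, and A. Gretton. Generative models and model criticism via optimized maximum mean discrepancy. In *ICLR*, 2017.

[20] A. Tsybakov. Optimal rates of aggregation. In *COLT*, 2003.

[21] T. Vaškevičius and N. Zhivotovskiy. Suboptimality of constrained least squares and improvements via non-linear predictors. arXiv:2009.09304, 2020.

[22] W. Zaremba, A. Gretton, and M. Blaschko. B-test: a non-parametric, low variance kernel two-sample test. In *NIPS*, 2013.
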